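# Dose Thresholds for Global Optimality in Nonconcave Poisson Reconstruction: Application to Transmission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Background counts and beam hardening make the Poisson log-likelihood of transmission tomography nonconcave, and convergent reconstruction algorithms are known only to reach stationary points. This paper determines, up to logarithmic factors, the dose that guarantees a *unique* stationary point for *every* system matrix. Let $v$ be the largest linearized variance of a fitted line integral and let $d$ be the effective number of parameters. With general convex constraints and penalties, uniqueness holds with high probability when $vd$ and the regularization bias are small. With a quadratic penalty and inactive constraints, $vd$ can be replaced by $v\sqrt d$. Incremental optimization transfer algorithms then converge to the global maximizer from any starting image. Both thresholds are sharp: beyond them, correctly specified Poisson data can produce exponentially many local maxima and make global maximization NP-hard. We verify the conditions for pixelized planar scanners, where they allow far less than one photon per ray.

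**Index Terms:** Statistical image reconstruction, penalized-likelihood estimation, local maxima, incremental optimization transfer, transmission tomography.

## I. Introduction

Penalized-likelihood (PL) methods reconstruct an attenuation map by maximizing a Poisson log-likelihood minus a roughness penalty. For a monoenergetic scan without background counts the objective is concave, and globally convergent algorithms are classical [3]. Background counts destroy concavity [2], as does a polyenergetic source [4].

Ahn, Fessler, Blatt, and Hero [1] introduced incremental optimization transfer and its transmission version, TRIOT. For the nonconcave problem they proved that every limit point is stationary. All their initializations led to the same image, and they suggested that inferior local maxima are uncommon or remote. Later analyses of incremental surrogate methods [5], [6] also stop at stationarity for nonconcave objectives. This leaves a basic question: does the algorithm compute the PL estimate?

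Three kinds of results bear on this question. The first assumes a random system matrix. Nonlinear tomography with Gaussian measurement vectors can be solved by gradient or subgradient methods [7], [8], and empirical risks with independent, identically distributed rows inherit the landscape of the population risk [9]. A scanner matrix is deterministic, sparse, and ill conditioned. The second kind assumes restricted strong convexity and derives error or convergence bounds [10], [11]. The third replaces the likelihood by a monotone variational inequality, and so concerns a different estimator [12]. Injectivity and the complexity of recovery in the polychromatic model are studied in [13]. On the negative side, related single-neuron fitting problems have many local optima and are NP-hard when the data are adversarial [14], [15].

We treat the Poisson likelihood itself, with an arbitrary fixed matrix and with data drawn from the model. The simplest case of our results concerns maximum likelihood (ML) estimation of $p$ pixels when each ray records at least of order $\lambda$ transmitted photons. Up to logarithmic factors, the stationary point is unique for every full-rank matrix once

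- $\lambda\gtrsim p$ under box constraints, or
- $\lambda\gtrsim\sqrt p$ when the constraints are inactive near the true image.

At doses $p^{1-\epsilon}$ and $p^{1/2-\epsilon}$, respectively, global maximization is NP-hard. The general theorem replaces $\lambda$ and $p$ by effective quantities, so it also covers penalized scans with very few counts per ray. To our knowledge these are the first sharp thresholds for this problem. For special random matrices, results such as [9] need fewer data than any bound valid for all matrices can.

The proof has two steps. First, the gradient is strongly monotone about *every* image whose sinogram is uniformly close to the true one, even when the second image is far away. Second, one approximately stationary image of this kind confines all stationary points to its neighborhood.

Several ingredients come from elsewhere. Second-order expansions in growing dimension and effective dimension are familiar from [16], [17]. Our noise estimate uses the chaining method of [19], which was applied to nonquadratic losses in [20]. Our hard instances exploit the accumulation of small biases, as in the Neyman–Scott problem [18].

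Section II gives the general theorem. Section III applies it to planar scanners, and Section IV states the matching lower bounds. Section V concludes, and the appendices contain the proofs.

## II. Global Optimality for General System Matrices

### A. Problem

Let $A$ be an $N\times p$ matrix with rows $a_i'$, and put $l_i^*=a_i'x^{\rm true}$. The measurements are independent, with

$$
y_i\sim\text{Poisson}\{\mu_i(l_i^*)\},\qquad 
\mu_i(l)=\sum_k b_{ik}e^{-\nu_k l}+r_i, \tag{1}
$$

where $b_{ik},r_i\ge0$ and $0<\nu_k\le1$. A single term with $\nu_1=1$ gives the model of [1]. Several terms describe a polyenergetic scan of one material. The objective is

$$
\Phi(x)=\sum_{i=1}^N h_i(a_i'x)-\beta R(x),\qquad h_i(l)=y_i\log\mu_i(l)-\mu_i(l),
$$

with $\beta\ge0$. Its stationary points on a feasible set $\mathcal X$ form the set

$$
\Gamma=\{x\in\mathcal X:\nabla\Phi(x)'(z-x)\le0\ \ \forall z\in\mathcal X\}.
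$$

Define

$$
\bar y_i=\mu_i(l_i^*),\qquad 
\rho_i(u)=-\frac{\dot\mu_i(l_i^*+u)}{\mu_i(l_i^*+u)},\qquad 
w_i=\rho_i(0)^2\bar y_i .
$$

Thus $w_i$ is the Fisher information of ray $i$. In the monoenergetic case $\rho_i(0)$ is the transmitted fraction of the mean count. Let $W=\mathrm{diag}\{w_i\}$.

*Assumption 1:* $\rho_i(0)\ge\kappa>0$ for all $i$.

*Assumption 2:* $\mathcal X$ is closed and convex, contains $x^{\rm true}$, and satisfies $a_i'(x-x^{\rm true})\le L$ for all $i$ and all $x\in\mathcal X$.

*Assumption 3:* $R$ is continuously differentiable, and for some $Q\succeq0$,

$$(\nabla R(x)-\nabla R(z))'(x-z)\ge(x-z)'Q(x-z)\qquad\forall x,z\in\mathcal X .$$

The matrix $H=A'WA+\beta Q$ is positive definite.

The choice $Q=0$ admits every differentiable convex penalty. Write $\|e\|_H^2=e'He$, and define

$$
v=\max_i a_i'H^{-1}a_i,\qquad 
d=\mathrm{tr}(H^{-1}A'WA),\qquad 
B=\beta\|\nabla R(x^{\rm true})\|_{H^{-1}} . \tag{2}
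$$

These measure the uncertainty of a fitted line integral, the effective number of parameters, and the regularization bias. Let $n=\sum_i\bar y_i$ be the total mean count, and fix any

$$\Lambda\ge\log(N+n+2).$$

The analysis also uses the linearized estimate

$$
\tilde x=x^{\rm true}+H^{-1}\nabla\Phi(x^{\rm true}),
$$

which no algorithm needs to compute.

### B. Uniqueness of the Stationary Point

**Theorem 1:** There are constants $c,C>0$, depending only on $\kappa$ and $L$, with the following property. Suppose that Assumptions 1–3 hold and $v\Lambda^3\le c$. Then with probability at least $1-e^{-\Lambda}$, the maximum of $\Phi$ on $\mathcal X$ is attained and both statements below hold.

(a) Every $x\in\Gamma$ satisfies
$$\|x-x^{\rm true}\|_H\le C\big(\Lambda\sqrt{d+1}+B\big).$$
If $v(\Lambda^2d+B^2)\le c$, then $\Gamma$ is a single point.

(b) Suppose that $R(x)=\frac12x'Qx$, $vB^2\le c$, and $\tilde x\in\mathcal X$. Then every $x\in\Gamma$ satisfies
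$$\|x-\tilde x\|_H\le C\sqrt v\,\big(\Lambda^3\sqrt{d+1}+B^2\big).$$
If $v\Lambda^3\sqrt d\le c$, then $\Gamma$ is a single point. The requirement $\tilde x\in\mathcal X$ holds automatically when
$$\mathcal X\supset\{x:\|A(x-x^{\rm true})\|_\infty\le1\}. \tag{3}$$

Under either uniqueness condition, the stationary point $\hat x$ is the global maximizer, and

$$
\nabla\Phi(x)'(\hat x-x)\ge c\,\|x-\hat x\|_H^2\qquad\forall x\in\mathcal X. \tag{4}
$$

Appendix A gives the proof. The condition number of $A$ does not appear, and no individual ray needs a large count.

**Corollary 1:** Under Assumptions 1 and 2, let $\beta=0$, let $A$ have full column rank, and let $w_i\ge\lambda$ for all $i$. With probability at least $1-e^{-\Lambda}$, the stationary point is unique if $\lambda\ge C\Lambda^3p$. Under (3), it suffices that $\lambda\ge C\Lambda^3\sqrt p$.

*Proof:* Here $d=p$ and $B=0$. Since $w_ia_ia_i'\preceq H$, we have $v\le1/\lambda$. ■

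Theorem 1(b) remains informative below the uniqueness threshold. In the setting of Corollary 1 with (3), the statistical error of $\tilde x$ is of order $\sqrt p$. For $\lambda\ge C\Lambda^3$, all stationary points lie within $C\Lambda^3\sqrt{p/\lambda}$ of $\tilde x$. A polylogarithmic dose therefore makes their differences negligible relative to the noise.

### C. Convergence Properties

In incremental optimization transfer one writes $\Phi=\sum_{m=1}^M\Phi_m$. Each $\Phi_m$ has a minorizing surrogate $\phi_m(\cdot;\bar x_m)$ that matches its value and gradient at $\bar x_m$. A subiteration maximizes $\sum_m\phi_m(\cdot;\bar x_m)$ over $\mathcal X$ and moves one expansion point, in cyclic order, to the maximizer.

**Corollary 2:** Suppose that the gradients of $\Phi_m$ and $\phi_m(\cdot;\bar x)$ are uniformly Lipschitz on $\mathcal X$, and that the surrogates are uniformly strongly concave. Whenever (4) holds, the algorithm converges linearly to the global maximizer from every initialization.

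This applies to TRIOT with optimum or maximum curvature, and to its nonincremental version. It does not cover precomputed curvatures, which need not give minorizing surrogates.

## III. Application to Planar Tomography

### A. Problem

The image consists of square pixels of side $\Delta$ inside the unit disc and is extended by zero. Each ray is a line, and $a_{ij}$ is the length of its intersection with pixel $j$. Let $Dx$ list all horizontal and vertical differences of the extended image, and let

$$R(x)=\sum_k\psi([Dx]_k).$$

Parametrize lines by angle and offset $(\vartheta,s)$, with distance $|\vartheta-\vartheta'|+|s-s'|$. For $\beta>0$, define the resolution length

$$\delta=(\beta/n)^{1/3}.$$

*Condition 1:* $\Delta\le\delta$, and for each line meeting the disc, the rays within distance $\delta$ of that line have total mean count at least $c_0n\delta^2$.

A parallel-beam or fan-beam scan of the whole disc satisfies the count requirement if its mean counts are comparable across rays and its sampling is fine relative to $\delta$.

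### B. Uniqueness for Planar Scanners

**Theorem 2:** Suppose that Assumption 1 and Condition 1 hold, that $x^{\rm true}\in\mathcal X$ is nonnegative, and that

$$\delta\,(1+\|Dx^{\rm true}\|^2)\le c. \tag{5}$$

In each of the following cases, with probability at least $1-2e^{-\Lambda}$, the global maximizer is the only stationary point.

(a) *Bounded line integrals.* Here $\psi(t)=t^2/2$, $\mathcal X=\{x:a_i'x\le L\ \forall i\}$ with $L\ge1+\max_il_i^*$, and
$$\beta\ge C\Lambda^3 .$$

(b) *Box constraints and an edge-preserving penalty.* Here $\mathcal X=[0,U]^p$, the potential $\psi$ is even with $0<\psi_0\le\ddot\psi\le1$ on $[-U,U]$, and
$$\beta\ge C\Lambda^3n^{1/4}.$$

(c) *No bound on attenuation.* Here $\psi(t)=t^2/2$, $\mathcal X$ is any closed convex set, and
$$\beta\ge C\Lambda^3n^{1/2}.$$

The constants depend only on $\kappa$ and $c_0$, together with $L$ in (a) and $U,\psi_0$ in (b).

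Appendix B gives the proof. Case (b) includes the constraint set and the potential function of [1].

For samples of a fixed Lipschitz object supported inside the disc, $\|Dx^{\rm true}\|$ stays bounded as the pixels shrink. Condition (5) then asks only that $\beta$ be at most a small multiple of $n$. The number of rays enters through $\Lambda$ alone, so the mean count per ray may tend to zero.

Case (a) has a physical interpretation. By the classical noise law of tomography [21], an image of resolution $\delta$ made from $n$ photons has variance of order $1/(n\delta^3)=1/\beta$. Up to logarithms, the dose required in (a) is thus the dose already needed for a low-noise image.

## IV. Sharpness of the Thresholds

**Theorem 3:** There is a constant $L$ for which the following holds. Consider monoenergetic ML problems with $x^{\rm true}=0$ and a nonnegative rational matrix $A$, satisfying Assumptions 1–3 with $\kappa=1/2$. Consider separately the two cases

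(a) $\mathcal X=[0,1]^p$;

(b) $\mathcal X=\{x:\|Ax\|_\infty\le L\}$, which satisfies (3).

*Local maxima.* For every sufficiently large square integer $\lambda$ and every $k\ge1$, there is an instance with $v\le L^2/\lambda$ whose likelihood has at least $2^{k/2}$ local maxima with probability at least $1-e^{-k/8}$. It has $p=k\lambda$ in case (a) and $p=k\lambda^2$ in case (b).

*Hardness.* Fix $\epsilon>0$. Restrict to instances with $vd\le p^\epsilon$ in case (a), or $v\sqrt d\le p^\epsilon$ in case (b). Suppose a randomized polynomial-time algorithm, given any such instance and data drawn from (1), returns with probability at least $2/3$ a feasible $x$ with $\Phi(x)\ge\max_{\mathcal X}\Phi-1$. Then $\mathrm{NP}=\mathrm{RP}$.

Appendix C gives the proof. Every $w_i$ in these instances is of order $\lambda$, so the exponents in Corollary 1 are sharp as well. The hardness persists although the true image is known and the data follow the model exactly.

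The constants in Theorem 1 depend exponentially on $L$, and this is unavoidable for general matrices. Take one pixel with $\mathcal X=[0,L]$ and $x^{\rm true}=0$, and put $\lambda=e^L/L$. Use two rays with $(a,b,r)$ equal to $(1,\lambda,\lambda)$ and $(1/(L\sqrt\lambda),\lambda,0)$. Then $d=1$ and $v\le2Le^{-L}$.

If $y_1\le3\lambda$, direct differentiation gives $\dot\Phi(L)\ge(Z-3)/L$, where $Z=(\lambda-y_2)/\sqrt\lambda$. So $x=L$ is a local maximum with probability bounded away from zero as $L\to\infty$. It is not global, since $(\Phi(L)-\Phi(0))/\lambda\to1-2\log2<0$ in probability. Theorem 2(c) shows that planar geometry and smoothing remove this effect.

## V. Conclusion

Above an explicit dose threshold, the nonconcave transmission objective has a single stationary point, and TRIOT computes the PL estimate from any starting image. Over all system matrices the thresholds are sharp up to logarithmic factors. For planar scanners the result supplies a theoretical counterpart to the experience reported in [1].

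The constants have not been optimized and are not meant to certify a particular data set. Condition (5) excludes high-contrast edges that are sharp at the resolution length. For such objects only the error bound in Theorem 1(a) is established. The matrices in Theorem 3 are not scanner geometries, and we do not know whether the exponents $1/4$ and $1/2$ in Theorem 2 can be lowered.

## Appendix A: Global Optimality Proof

Put $\xi_i=y_i-\bar y_i$ and

$$s_i(u)=\rho_i(u)\,[\bar y_i-\mu_i(l_i^*+u)].$$

For an image $x$, write $u=A(x-x^{\rm true})$. Then

$$
\nabla\Phi(x)=-\sum_i\big[s_i(u_i)+\xi_i\rho_i(u_i)\big]a_i-\beta\nabla R(x). \tag{6}
$$

By Cauchy–Schwarz,

$$\|Ae\|_\infty\le\sqrt v\,\|e\|_H. \tag{7}$$

Normalizing the terms of $\mu_i(l_i^*+u)$ gives a probability distribution on the values $\nu_k$ and $0$. Its mean, variance, and third central moment are $\rho_i$, $-\dot\rho_i$, and $\ddot\rho_i$. Since the values lie in $[0,1]$,

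$$0<\rho_i\le1,\qquad 0\le-\dot\rho_i\le\rho_i,\qquad|\ddot\rho_i|\le1. \tag{8}$$

Differentiating $s_i$ and using $\bar y_i\le w_i/\kappa^2$ gives

$$s_i(0)=0,\qquad \dot s_i(0)=w_i,\qquad|\ddot s_i(u)|\le Cw_i\ \text{ for }|u|\le1. \tag{9}$$

**Lemma 1:** For $u\le L$ we have $s_i(u)u\ge e^{-2L}w_iu^2$. Moreover, with $c_1=e^{-2L}/4$, there is $\eta=\eta(\kappa,L)\in(0,1]$ such that

$$
(s_i(u)-s_i(t))(u-t)\ge c_1w_i(u-t)^2\qquad\text{whenever }u\le L,\ |t|\le\eta.
$$

*Proof:* Both $\rho_i$ and $-\dot\mu_i$ are positive and nonincreasing, with logarithmic derivatives at least $-1$. Writing $\bar y_i-\mu_i(l_i^*+u)$ as an integral of $-\dot\mu_i$ gives $s_i(u)/u\ge w_i$ for $u<0$ and $s_i(u)/u\ge e^{-2u}w_i$ for $u>0$.

By (9), choose $\eta_1\le1$ such that $w_i/2\le\dot s_i\le2w_i$ on $[-\eta_1,\eta_1]$, and put $\eta=c_1\eta_1$. The second claim is immediate if $|u|\le\eta_1$. Otherwise $|s_i(t)|\le2w_i\eta\le|s_i(u)|/2$. Also $u-t$ has the sign of $u$, and $|u-t|\le2|u|$. Hence the secant slope is at least $s_i(u)/(4u)\ge c_1w_i$. ■

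The next two lemmas do not involve $\mathcal X$, and their constants depend only on $\kappa$.

**Lemma 2:** Suppose $v\Lambda^3\le1$. Let $\chi_1,\dots,\chi_N$ be deterministic functions with $\chi_i(0)=0$ and $|\dot\chi_i(t)|\le2|t|$. Then with probability at least $1-e^{-10\Lambda}$,

$$
Z:=\sup_{\|e\|_H\le1}\Big|\sum_i\xi_i\chi_i(a_i'e)\Big|\le C\sqrt{v\Lambda^3}.
$$

*Proof:* Let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable, with $q=10\Lambda$. Let $y^\circ$ be an independent copy of $y$. By Jensen's inequality, replacing $\xi$ by $y-y^\circ$ does not decrease $\|Z\|_q$. Conditionally on $Y=y+y^\circ$, each $y_i-y_i^\circ$ is a sum of $Y_i$ independent random signs.

Put $T=\{Ae:\|e\|_H\le1\}$ and $S=\sup_{u\in T}\sum_iY_iu_i^2$. For $u,t\in T$,

$$
\sum_iY_i(\chi_i(u_i)-\chi_i(t_i))^2
\le\|u-t\|_\infty^2\sum_iY_i(|u_i|+|t_i|)^2\le4S\|u-t\|_\infty^2 .
$$

So, conditionally on $Y$, the symmetrized process has subgaussian increments for the metric $2\sqrt S\|\cdot\|_\infty$. It vanishes at $0\in T$.

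Let $\mathcal N(\tau)$ be the covering number of $T$ at radius $\tau$ in $\|\cdot\|_\infty$. Dudley's inequality with its tail bound [22, Thm. 8.1.6], followed by integration over $Y$, gives

$$
\|Z\|_q\le C\|S\|_q^{1/2}\Big(\int_0^{\sqrt v}\sqrt{\log\mathcal N(\tau)}\,d\tau+\sqrt{qv}\Big).
$$

For a standard Gaussian vector $\zeta$, the dual Sudakov inequality [23, Sec. 3.3] gives

$$\tau\sqrt{\log\mathcal N(\tau)}\le C\,E\|AH^{-1/2}\zeta\|_\infty\le C\sqrt{v\Lambda}.$$

By (7) we also have $\log\mathcal N(\tau)\le N\log(3\sqrt v/\tau)$ for $\tau\le\sqrt v$. Use this second bound below $\sqrt v/N$ and the first above it. The result is

$$\|Z\|_q\le C\sqrt{v\Lambda^3}\,\|S\|_q^{1/2}. \tag{10}$$

Let $Z_0$ denote $Z$ for the choice $\chi_i(t)=t^2$. It has finite moments, and $\|S\|_q\le2\kappa^{-2}+2\|Z_0\|_q$. Applying (10) to $Z_0$ therefore shows that $\|S\|_q\le C$. Now (10) and Markov's inequality prove the lemma. ■

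**Lemma 3:** Suppose $v\Lambda^3\le1$. Put $g=\sum_i\xi_i\rho_i(0)a_i$ and $\varepsilon=C\sqrt{v\Lambda^3}$. With probability at least $1-e^{-\Lambda}$, the following hold for all $e\in\mathbb R^p$, where $t=Ae$:

$$\sum_i|\xi_i|t_i^2\le C\|e\|_H^2, \tag{11}$$

$$\Big|\sum_i\xi_i\dot\rho_i(0)t_i^2\Big|\le\varepsilon\|e\|_H^2, \tag{12}$$

$$\Big|\sum_i\xi_i(\rho_i(t_i)-\rho_i(0))t_i\Big|\le\varepsilon\|e\|_H^2, \tag{13}$$

$$\|g\|_{H^{-1}}\le C\Lambda\sqrt{d+1},\qquad\|AH^{-1}g\|_\infty\le C\sqrt{v\Lambda}. \tag{14}$$

*Proof:* Lemma 2 and homogeneity give (12). They also give (11), because $|\xi_i|\le\xi_i+2\bar y_i$.

For (13), let $\chi_i(t)=(\rho_i(t)-\rho_i(0))t$ and consider three ranges.

- If $\|e\|_H\le1$, use $|\chi_i(t)-\dot\rho_i(0)t^2|\le|t|^3$ together with (7), (11), and (12).
- If $1\le\|e\|_H\le e^{5\Lambda}$, apply Lemma 2 to the functions $4^{-j}\chi_i(2^jt)$ for $1\le j\le9\Lambda$. They satisfy its hypothesis by (8).
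- If $\|e\|_H\ge e^{5\Lambda}$, use $|\chi_i(t_i)|\le\sqrt v\|e\|_H$ and $\sum_i|\xi_i|\le e^{5\Lambda}$. By Markov's inequality, the latter fails with probability at most $2e^{-4\Lambda}$.

For the first bound in (14), symmetrize as in Lemma 2. Khintchine's inequality in a Hilbert space bounds the $L^q$ norm of $\|g\|_{H^{-1}}$ by $C\sqrt q\,\|S_1\|_q^{1/2}$, where

$$S_1=\sum_iY_i\rho_i(0)^2a_i'H^{-1}a_i.$$

The coefficients of the $Y_i$ are at most one, so $Ee^{S_1}\le e^{4d}$. Hence $\|S_1\|_q\le C(d+q)$, and Markov's inequality applies.

For the second bound, write $a_j'H^{-1}g=\sum_if_i\xi_i$. Here $|f_i|\le v$ and $\sum_i\bar y_if_i^2\le v$. The Poisson moment generating function gives

$$\log E\exp\Big(\tau\sum_i f_i\xi_i\Big)\le\tau^2v\qquad\text{for }|\tau|\le1/v.$$

Taking $\tau=\pm\sqrt{\Lambda/v}$ shows that the sum exceeds $11\sqrt{v\Lambda}$ in absolute value with probability at most $2e^{-10\Lambda}$.

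The total failure probability is at most $2e^{-4\Lambda}+(9\Lambda+3+2N)e^{-10\Lambda}\le e^{-\Lambda}$. ■

**Lemma 4:** Decrease $\eta$ and $c$ if necessary, depending only on $\kappa$ and $L$, and suppose $v\Lambda^3\le c$. On the event of Lemma 3,

$$
(\nabla\Phi(z)-\nabla\Phi(x))'(x-z)\ge\tfrac{c_1}2\|x-z\|_H^2 \tag{15}
$$

for all $x\in\mathcal X$ and all $z$ in the tube

$$\mathcal T=\{z\in\mathcal X:\|A(z-x^{\rm true})\|_\infty\le\eta\}.$$

*Proof:* Put $e=x-z$, $t=Ae$, and $u=A(z-x^{\rm true})$, and expand the left side using (6). By Lemma 1 and Assumption 3, the terms without $\xi$ sum to at least $c_1\|e\|_H^2$. The remaining term is

$$\sum_i\xi_i\,[\rho_i(u_i+t_i)-\rho_i(u_i)]\,t_i .$$

By (8), the bracket differs from $\rho_i(t_i)-\rho_i(0)$ by at most $\eta|t_i|$. Thus (11) and (13) bound this term in absolute value by $(\varepsilon+C\eta)\|e\|_H^2$. Choose $\eta$ and $c$ so that $\varepsilon+C\eta\le c_1/2$. ■

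*Proof of Theorem 1:* Work on the event of Lemma 3. Integrating (15) along segments from $x^{\rm true}$ bounds $\Phi$ on $\mathcal X$ above by a strictly concave quadratic. So the maximum is attained, and $\Gamma\ne\emptyset$.

If $x\in\Gamma$ and $z\in\mathcal T$, then $\nabla\Phi(x)'(x-z)\ge0$, and (15) gives

$$\|x-z\|_H\le\frac2{c_1}\|\nabla\Phi(z)\|_{H^{-1}}. \tag{16}$$

If some stationary point $\hat x$ lies in $\mathcal T$, then (15) with $z=\hat x$ gives (4), which excludes every other stationary point. For uniqueness it therefore suffices to show that $\Gamma\subset\mathcal T$.

(a) We have $\nabla\Phi(x^{\rm true})=-g-\beta\nabla R(x^{\rm true})$. The error bound follows from (14) and (16) with $z=x^{\rm true}$. Under the additional hypothesis, (7) gives $\Gamma\subset\mathcal T$.

(b) Write $\tilde x-x^{\rm true}=e^1+e^2$, where $e^1=-H^{-1}g$ and $\|e^2\|_H=B$. Put $u^j=Ae^j$ and $\tilde u=u^1+u^2$. By (7) and (14),

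$$\|u^1\|_\infty\le C\sqrt{v\Lambda},\qquad\|u^2\|_\infty\le\sqrt v\,B .$$

For small $c$ this gives $\|\tilde u\|_\infty\le\eta/2$. This proves the assertion about (3), and shows that $\tilde x\in\mathcal T$ whenever $\tilde x$ is feasible.

Since $R$ is quadratic, the definition of $\tilde x$ and (6) give

$$
\nabla\Phi(\tilde x)=-\sum_i\big[s_i(\tilde u_i)-w_i\tilde u_i+\xi_i(\rho_i(\tilde u_i)-\rho_i(0))\big]a_i .
$$

Let $\|f\|_H\le1$. By (8) and (9),

$$
|\nabla\Phi(\tilde x)'f|\le\Big|\sum_i\xi_i\dot\rho_i(0)\tilde u_i\,a_i'f\Big|
+C\sum_i(w_i+|\xi_i|)\,\tilde u_i^2\,|a_i'f| .
$$

The first term is at most $\varepsilon\|e^1+e^2\|_H$, because (12) bounds the norm of a symmetric bilinear form. For the second, use $\tilde u_i^2\le2(u_i^1)^2+2(u_i^2)^2$, Cauchy–Schwarz, and (11). It is at most $C\sum_{j=1}^2\|u^j\|_\infty\|e^j\|_H$. Consequently

$$\|\nabla\Phi(\tilde x)\|_{H^{-1}}\le C\sqrt v\,\big(\Lambda^3\sqrt{d+1}+B^2\big).$$

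Now (16) with $z=\tilde x$ gives the stated bound. Under the additional hypothesis, (7) gives $\|A(x-\tilde x)\|_\infty\le\eta/2$ for every $x\in\Gamma$. Hence $\Gamma\subset\mathcal T$. ■

*Proof of Corollary 2:* Here $K$ denotes constants that may depend on the instance. Let $x^k$ be the $k$th subiterate and $F_k$ the maximal surrogate sum at that subiteration. For $k>M$ the expansion points are $x^{k-1},\dots,x^{k-M}$. Put $\sigma_k=\max_{j\le M}\|x^k-x^{k-j}\|$.

Minorization and strong concavity give $\|x^{k+1}-x^k\|^2\le K(F_{k+1}-F_k)$, so $\sigma_k^2\le K(F_k-F_{k-M})$. Optimality of $x^k$ and the Lipschitz bounds give

$$\nabla\Phi(x^k)'(\hat x-x^k)\le K\sigma_k\|\hat x-x^k\|,\qquad\Phi(x^k)-F_k\le K\sigma_k^2 .$$

By (4), $\|\hat x-x^k\|\le K\sigma_k$. Expanding $\Phi$ about $x^k$ now gives

$$0\le\Phi(\hat x)-F_k\le K\sigma_k^2\le K(F_k-F_{k-M}).$$

Thus $\Phi(\hat x)-F_k$ decays geometrically, and so do $\sigma_k$ and $\|x^k-\hat x\|$. ■

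## Appendix B: Planar Scanner Analysis

**Lemma 5:** Let $\Delta\le\delta\le1/10$, and let $u(\ell)$ be the integral of a pixel image $e$ along a line $\ell$. If $\ell$ meets the disc and $\ell'$ is within distance $\delta$ of $\ell$, then

$$|u(\ell)|\le C\|De\|,\qquad|u(\ell)-u(\ell')|\le C\sqrt\delta\,\|De\|.$$

*Proof:* After exchanging the axes if necessary, both lines are graphs over the horizontal axis with slopes at most two in absolute value. Over $[-1,1]$ their heights differ by at most $C\delta$. Their arclength factors are bounded and also differ by at most $C\delta$.

Let $E(t)$ be the sum of squared vertical differences in the pixel column at abscissa $t$. Then $\int E\le\Delta\|De\|^2$, so $\int_{-1}^1\sqrt E\le\sqrt{2\Delta}\,\|De\|$.

Apply Cauchy–Schwarz along that column. Each image value is at most $C\sqrt{E(t)/\Delta}$ in magnitude, and the values on the two lines differ by at most $C\sqrt{\delta E(t)/\Delta}$. Integrating in $t$ proves both claims. ■

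*Proof of Theorem 2:* Take $Q=\psi_0D'D$, with $\psi_0=1$ in (a) and (c). This matrix is positive definite because images are extended by zero.

For a ray $\ell_i$ within distance $\delta$ of $\ell$, Lemma 5 gives $u(\ell)^2\le2u(\ell_i)^2+C\delta\|De\|^2$. Average this over such rays with weights $w_i$. By Condition 1 and $\beta=n\delta^3$,

$$
u(\ell)^2\le\frac{C}{n\delta^2}\Big(\sum_iw_iu(\ell_i)^2+\beta\|De\|^2\Big).
$$

Also $|\nabla R(x^{\rm true})'e|\le\|Dx^{\rm true}\|\,\|De\|$. Therefore

$$
v\le\frac C{n\delta^2},\qquad d\le nv\le\frac C{\delta^2},\qquad vB^2\le C\delta\|Dx^{\rm true}\|^2 .
$$

In particular,

$$v\le C/\beta,\qquad v\sqrt d\le C/\beta,\qquad vd\le Cn^{1/3}\beta^{-4/3}.$$

Case (a) now follows from Theorem 1(b). Case (b) follows from Theorem 1(a) with $L=2U$.

For (c), a maximizer exists because the log-likelihood is bounded above and $Q\succ0$. Apply Lemma 3 with $H$ replaced by $H_0=A'WA+nQ$. By Lemma 5, $\|e\|_{H_0}^2\le Cn\|De\|^2$, and the corresponding quantities in (2) satisfy $v_0\le C/n$ and $d_0\le C$. The lemma applies because $n\ge\beta\ge C\Lambda^3$. From (13) and (14), for all $e$ and $u=Ae$,

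$$
\Big|\sum_i\xi_i\rho_i(u_i)u_i\Big|
\le C\sqrt{n\Lambda^3}\,\big(\|De\|+\|De\|^2\big)\le\frac\beta2\big(\|De\|+\|De\|^2\big).
$$

Let $x\in\Gamma$, $e=x-x^{\rm true}$, and $K=1+\|Dx^{\rm true}\|$. Stationarity gives $\nabla\Phi(x)'e\ge0$, so

$$\sum_is_i(u_i)u_i+\frac\beta2\|De\|^2\le\beta K\|De\| .$$

Every term on the left is nonnegative. Hence $\|De\|\le2K$ and $\sum_is_i(u_i)u_i\le2\beta K^2$. By (5) and Lemma 5, $u(\ell)$ changes by at most $1/4$ between lines within distance $\delta$.

Suppose $u(\ell)>1$ for some line. Translate that line in steps of at most $\delta$ until it is tangent to the disc, where $u=0$. Some intermediate line has $u\in[1/2,3/4]$, and all rays near it have $u_i\in[1/4,1]$. Lemma 1 and Condition 1 then give

$$\sum_is_i(u_i)u_i\ge c_2n\delta^2=c_2\beta/\delta,$$

where $c_2>0$ depends only on $\kappa$ and $c_0$. This contradicts (5) for small $c$.

Thus every stationary point lies in $\mathcal X\cap\{x:a_i'(x-x^{\rm true})\le1\ \forall i\}$, and is stationary on that smaller set. Theorem 1(a) with $L=1$ completes the proof. ■

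## Appendix C: Hardness Proof

### A. Construction

Let $\mathcal G$ be a cubic graph on $k$ vertices, and let $\lambda$ be a square integer. Rational constants $\omega>0$ and $\theta\ge2$ are chosen below, and $L=\theta$.

Each vertex $a$ has a block of pixels $x_{aj}$. The block contains $\lambda$ pixels in case (a) and $\lambda^2$ pixels in case (b). Put $z_a=\lambda^{-1}\sum_jx_{aj}$. The rays are as follows.

| One ray for each | Line integral | $b$ | $r$ |
|---|---|---|---|
| pixel | $x_{aj}/\sqrt\lambda$ in (a); $x_{aj}$ in (b) | $\lambda$ | $0$ |
| vertex $a$ | $\theta z_a$ | $\omega\lambda$ | $\omega\lambda$ |
| edge $\{a,a'\}$ | $z_a+z_{a'}$ | $\lambda$ | $0$ |

The feasible set is a product over blocks. Each $z_a$ ranges over $I=[0,1]$ in (a) and over $I=[-1,1]$ in (b).

The pixel rays show that the smallest eigenvalue of $H$ is at least $1$ in (a) and at least $\lambda$ in (b). In both cases $v\le\theta^2/\lambda$ and $d=p$.

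Let $V_a(z)$ be $\lambda^{-1}$ times the largest log-likelihood of the pixel rays of block $a$, over feasible blocks with $z_a=z$. The next lemma shows that the noise pushes $z_a$ away from its true value in a nearly deterministic way.

**Lemma 6:** In each case there is a continuous concave function $V$ on $I$, with $V(0)=0$ and $V(z)>0$ for some $z>0$, such that for every fixed $\tau>0$,

$$\Pr\Big\{\sup_{z\in I}|V_a(z)-V_a(0)-V(z)|>\tau\Big\}=O(\lambda^{-1/2}).$$

*Proof:* (a) Put $Z_j=(\lambda-y_j)/\sqrt\lambda$. Uniformly for $x\in[0,1]$,

$$h_j(x/\sqrt\lambda)-h_j(0)=Z_jx-x^2/2+O(\lambda^{-1/2}).$$

For a distribution $P$ with quantile function $q_P$, define

$$V_P(z)=\sup\Big\{\int_0^1\big(q_PX-X^2/2\big):\ 0\le X\le1,\ \int_0^1X=z\Big\}.$$

If $P$ is the empirical distribution of the $Z_j$, then $V_a(z)-V_a(0)=V_P(z)+O(\lambda^{-1/2})$. Indeed, averaging $X$ over each of the $\lambda$ consecutive intervals of length $1/\lambda$ does not decrease the integral.

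Moreover $|V_P-V_{P'}|\le\|q_P-q_{P'}\|_1$, which equals the $L^1$ distance between the distribution functions. Let $F$ be the distribution function of $Z_j$. Its expected $L^1$ distance from the empirical one is at most

$$\lambda^{-1/2}\int\sqrt{F(1-F)}=O(\lambda^{-1/2}),$$

since the fourth moments of $Z_j$ are bounded. The same moment bound and the central limit theorem show that the $L^1$ distance from $F$ to the standard normal distribution function tends to zero.

Take $V=V_{\mathcal N(0,1)}$ and apply Markov's inequality. This $V$ is concave and continuous, with $V(0)=0$. The choice $X=\mathrm{median}\{0,q_{\mathcal N(0,1)},1\}$ gives a positive value.

(b) Put $\varepsilon_j=(y_j-\lambda)/\lambda$. All $|\varepsilon_j|$ are at most $\lambda^{-0.4}$, except with probability smaller than any power of $1/\lambda$.

For $|t|\le2$, the point $x_j=-\log((y_j+t)/\lambda)$ has $\dot h_j(x_j)=t$ for all $j$. By concavity it maximizes $\sum_jh_j$ subject to its own value $z=S(t)$. Its coordinates are $o(1)$, so it is feasible when $S(t)\in I$, and there $\dot V_a(S(t))=t$. Taylor expansion gives, uniformly in $t$,

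$$S(t)=-t+\frac1\lambda\sum_{j=1}^{\lambda^2}\Big(-\varepsilon_j+\frac{\varepsilon_j^2}2\Big)+O(\lambda^{-0.2}).$$

The middle term has mean $1/2$ and variance $O(1/\lambda)$. By Chebyshev's inequality, $\dot V_a(z)$ is within any fixed tolerance of $1/2-z$ throughout $I$, except with probability $O(1/\lambda)$. Take $V(z)=(z-z^2)/2$. ■

Subtract from the log-likelihood of each remaining ray its value at zero, and divide by $\lambda$. When $y_i=\bar y_i$, the result is $\omega G(l)$ for a vertex ray and $J(l)$ for an edge ray, where

$$G(l)=2\log\frac{1+e^{-l}}2+1-e^{-l},\qquad J(l)=1-l-e^{-l}.$$

For Poisson data, each such term is within any fixed tolerance of this limit on $|l|\le L$, except with probability $O(1/\lambda)$.

We have $G\le0$, $G(0)=0$, $G(+\infty)=1-2\log2$, and $G(-\infty)=-\infty$. Also

$$J(z+z')=J(z)+J(z')-(1-e^{-z})(1-e^{-z'}). \tag{17}$$

Put $\varphi=V+3J$. This function is concave, vanishes at zero, and has positive right derivative there. Let $z^*>0$ be its smallest maximizer, and fix a rational $\zeta\in(0,z^*)$. Choose

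$$0<\gamma<\min\{(1-e^{-\zeta})^2,\ \varphi(z^*)-\varphi(\zeta)\}$$

so that $\omega=(\varphi(z^*)-\gamma)/(2\log2-1)$ is rational.

Let $\varphi_\theta(z)=\varphi(z)+\omega G(\theta z)$ and $z_-=\max\{-z,0\}$. For any $\tau\in(0,\gamma)$ and all sufficiently large $\theta$,

$$\varphi_\theta(0)=0,\qquad\varphi_\theta(\zeta)<0,\qquad\varphi_\theta(z^*)\ge\gamma-\tau, \tag{18}$$

$$\varphi_\theta(z)+6z_-\le\gamma\,\mathbf 1\{z\ge\zeta\}+\tau\qquad\forall z\in I. \tag{19}$$

To see this, use continuity of $\varphi$ and $G\le0$ in a small neighborhood of zero. Outside that neighborhood, $\omega G(\theta z)$ tends uniformly to $\gamma-\varphi(z^*)$ on the right and to $-\infty$ on the left.

### B. Proof of Theorem 3

*Hardness.* We use the following consequence of [24]. There is $\epsilon_0\in(0,1)$ such that it is NP-hard to find an independent set of size at least $\alpha(\mathcal G)-\epsilon_0k$ in a cubic graph, where $\alpha$ denotes the independence number.

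Put $\tau=\gamma\epsilon_0/5$, and fix $\theta$ satisfying (18) and (19). These constants do not depend on the graph.

Take $\lambda=k^{2s}$ for a fixed integer $s\ge2$ with $2s\epsilon>1$. The instance has polynomial size. We have $vd\le\theta^2k$ in (a) and $v\sqrt d\le\theta^2\sqrt k$ in (b), so the restriction in the theorem holds for large $k$. The Poisson data can be sampled in polynomial time with negligible error in total variation.

By Lemma 6, (17), and a union bound, the following holds with probability $1-O(1/k)$. For every $z\in I^k$, the maximum of $\Phi/\lambda$ over feasible images with these block values is within $\tau k$ of $K_0+\Psi(z)$, where $K_0$ does not depend on $z$ and

$$\Psi(z)=\sum_a\varphi_\theta(z_a)-\sum_{\{a,a'\}\in\mathcal G}(1-e^{-z_a})(1-e^{-z_{a'}}).$$

Setting $z_a=z^*$ on a maximum independent set and $z_a=0$ elsewhere gives $\max\Psi\ge\gamma\alpha(\mathcal G)-\tau k$. So, for large $k$, an image within one of $\max\Phi$ has

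$$\Psi(z)\ge\gamma\alpha(\mathcal G)-4\tau k .$$

Let $T=\{a:z_a\ge\zeta\}$, and let $e(T)$ be the number of edges inside $T$. Each such edge contributes at most $-\gamma$ to $\Psi$. Any other edge contributes at most $2(z_a)_-+2(z_{a'})_-$. Every vertex has degree three, so (19) gives

$$\Psi(z)\le\gamma\,(|T|-e(T))+\tau k .$$

Delete one endpoint of each edge inside $T$. This leaves an independent set of size at least

$$|T|-e(T)\ge\alpha(\mathcal G)-5\tau k/\gamma=\alpha(\mathcal G)-\epsilon_0k.$$

The assumed algorithm therefore implies $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

*Local maxima.* Omit the edge rays, and repeat the choice of constants with $\varphi=V$. One value of $\theta$ can serve for all the constructions, since (18) and (19) hold for every large $\theta$. The objective is now a sum over $k$ independent blocks.

By Lemma 6 and (18), for large $\lambda$ each block has the following property with probability at least $3/4$: its best value at $z_a=\zeta$ is strictly below its best values at both $z_a=0$ and $z_a=z^*$. Maximizing such a block separately over $z_a\le\zeta$ and over $z_a\ge\zeta$ gives two distinct local maxima.

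By Hoeffding's inequality, at least $k/2$ blocks have this property with probability at least $1-e^{-k/8}$. Taking products gives at least $2^{k/2}$ local maxima. ■
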